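\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\SC}{\mathrm{sc}}
\newcommand{\hgt}{\mathrm{ht}}

\title{Lotteries for Chores with Restricted Additive Costs:\\
EFX, MMS, Efficiency, and Ex-Ante Proportionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study indivisible chores with restricted additive costs, where a chore $e$ costs each agent either $0$ or a common amount $c(e)$. Lin, Wu and Zhou proved that such instances have an allocation that is EFX and MMS and whose social cost is at most twice the optimum. We strengthen their theorem: there is a lottery over allocations with these three properties in which each agent's expected cost is at most $4/3$ of her proportional share. If the social cost may be three times the optimum, the lottery can be made exactly proportional. Both results are tight. The factor $4/3$ cannot be reduced in the first, and the factor $3$ cannot be reduced in the second. For rational costs and any fixed $\epsilon>0$, both lotteries can be computed in polynomial time when MMS is relaxed to $(1+\epsilon)$-MMS.
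\end{abstract}

\section{Introduction}

In the fair allocation of chores, a set $M$ of $m$ indivisible items must be divided among a set $N$ of $n$ agents who incur costs for them. Two standard requirements are envy-freeness up to any item (EFX)~\cite{CKM} and the maximin share guarantee (MMS)~\cite{Budish}. Neither prevents a large chore from always going to the same agent. The \emph{best-of-both-worlds} approach~\cite{AFSV} addresses this with a lottery that is fair in expectation (ex-ante) and has only fair outcomes (ex-post).

\paragraph{Restricted Additive Functions.}
For general additive chores, MMS allocations need not exist~\cite{ARSW}, and He and Tao~\cite{HT} showed that EFX allocations need not exist for any $n\geq4$. The situation is better in the \emph{restricted} setting, where $c_i(e)\in\{0,c(e)\}$ for every agent $i$ and item $e$. Lin, Wu and Zhou~\cite{LWZ} proved that every restricted instance has an allocation that is EFX and MMS and whose social cost is at most twice the optimum $\OPT$. They also showed that the factor $2$ is necessary for EFX. Their theorem is our starting point.

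\paragraph{Lotteries for Chores.}
For restricted instances, Sun and Chen~\cite{SC} gave a group-strategyproof best-of-both-worlds mechanism. Its outcomes are Pareto optimal and envy-free up to \emph{one} item, which is weaker than EFX. For binary costs, the special case $c\equiv1$, Lin, Wu and Zhou~\cite{LWZbin} obtained ex-ante envy-freeness with ex-post EFX and fractional Pareto optimality. For general additive costs, the same authors~\cite{LWZmms} combined ex-ante proportionality with ex-post $4/3$-MMS. To our knowledge, it was not known whether all restricted instances admit a proportional lottery over EFX allocations, even with no requirement on MMS or social cost.

\subsection{Discussion on Existing Algorithms}

The algorithm of~\cite{LWZ} first partitions the items that are costly to everyone. The agents then move in turn, each adding her zero-cost items to her favorite bundle. A bundle goes to the last agent who chose it, and the unchosen bundles go to the remaining agents. One might hope to obtain a fair lottery by randomizing the order of the moves. Table~\ref{tab:hard} shows that this fails.

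\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
\textbf{Agent} & $e_0$ & $e_1$ & $e_2$ & $\cdots$ & $e_n$\\
\midrule
$1$ & $1$ & $0$ & $q+2\epsilon$ & $\cdots$ & $q+n\epsilon$\\
$2$ & $1$ & $q+\epsilon$ & $0$ & $\cdots$ & $q+n\epsilon$\\
$\vdots$ & $\vdots$ & $\vdots$ & $\vdots$ & $\ddots$ & $\vdots$\\
$n$ & $1$ & $q+\epsilon$ & $q+2\epsilon$ & $\cdots$ & $0$\\
\bottomrule
\end{tabular}
\caption{An instance with $n\geq3$, $q,\epsilon>0$ and $q+n\epsilon<1$.}
\label{tab:hard}
\end{table}

The initial partition consists of $\{e_0\}$ and $n-1$ empty bundles. The first $n-1$ movers choose the empty bundles, and the last mover takes over the bundle of agent $1$ or agent $2$. So $e_0$ always goes to one of these two agents. If $q+n\epsilon\leq1/n$, all proportional shares are at most $2/n$.

\begin{observation}
There are instances on which, for every distribution over orders, the algorithm of~\cite{LWZ} gives some agent an expected cost of at least $n/4$ times her proportional share.
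\end{observation}

To let other agents take a large bundle, we must pass their zero-cost items to someone else. This causes two difficulties. The bundles that receive these items have to be rebalanced, which can break EFX for the holder of the large bundle. The passed items can also form new large bundles, so that further agents must give up their zero-cost items and the social cost keeps growing.

\subsection{Our Results}

\noindent\textbf{Main Result} (Theorems~\ref{thm:three}, \ref{thm:two} and~\ref{thm:lower})\textbf{.}
{\em Every restricted instance has the following two lotteries over allocations that are EFX and MMS.
\begin{enumerate}
\item An ex-ante $4/3$-proportional lottery whose outcomes all have social cost at most $2\cdot\OPT$.
\item An ex-ante proportional lottery whose outcomes all have social cost at most $3\cdot\OPT$.
\end{enumerate}
The constants $4/3$ in the first statement and $3$ in the second are optimal, even without the MMS requirement.}

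\medskip
The first statement keeps every guarantee of the main theorem of~\cite{LWZ} and adds the best proportionality factor compatible with them. For rational costs, both lotteries can be computed in polynomial time with $(1+\epsilon)$-MMS in place of MMS, for any fixed $\epsilon>0$ (Theorem~\ref{thm:poly}). If the bound on social cost is dropped, a simpler lottery is both proportional and envy-free up to a factor of $2$ in expectation (Appendix~\ref{app:priority}).

By duality, it suffices to find, for any weights on the agents, one allocation whose weighted cost is small. We resolve the first difficulty above by starting from a \emph{robust} partition, in which a large bundle remains EFX however the small items are rearranged. We resolve the second with a gradually rising level. An agent may take a bundle above the level only if the items that she passes on fit below it. If they do not fit, she keeps them, and the others then regard her bundle as large.

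\subsection{Other Related Works}

For goods, ex-ante envy-freeness is compatible with ex-post EFX for two agents and for bi-valued utilities~\cite{BLL}. Kavitha et al.~\cite{KPV} obtained ex-ante $9/10$-envy-freeness with EFX for lexicographic preferences. Babaioff and Frosh~\cite{BF} combined ex-ante proportionality with envy-based and share-based guarantees for two and three agents. Panchapakesan and Vaish~\cite{PV} derived envy-free lotteries from deterministic results on subsidies. Our reduction to a deterministic problem is the standard minimax argument. Approximation schemes for the MMS part of the deterministic guarantee for restricted costs are already known; see the account in~\cite[Section~1.3]{AAM}.

\section{Preliminary}

Let $N=[n]=\{1,\dots,n\}$. Each agent $i$ has an additive cost function $c_i$. Throughout, the instance is \emph{restricted}: there is a nonnegative additive function $c$ with $c_i(e)\in\{0,c(e)\}$ for all $i$ and $e$. An item is \emph{free} for $i$ if $c_i(e)=0$. Let $M^+$ be the set of items that are free for nobody, and let $M^0=M\setminus M^+$. The \emph{load} of a bundle $B$ is $c(B)$. We write $\hat c(B)=\max_{e\in B}c(B-e)$, with $\hat c(\emptyset)=0$, and $x^+=\max\{x,0\}$.

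An allocation $\bX=(X_1,\dots,X_n)$ is an ordered partition of $M$, in which agent $i$ \emph{pays} $c_i(X_i)$. Bundles may be empty. The social cost is $\SC(\bX)=\sum_i c_i(X_i)$, and its minimum is $\OPT=c(M^+)$.

\begin{definition}[EF and EFX]
Agent $i$ is EF if $c_i(X_i)\leq c_i(X_j)$ for all $j$. She is EFX if $c_i(X_i-e)\leq c_i(X_j)$ for all $j$ and all $e\in X_i$, including free items. An allocation is EFX if every agent is.
\end{definition}

\begin{definition}[MMS]
Let $\MMS_i$ be the minimum of $\max_j c_i(X_j)$ over all allocations. An allocation is $\alpha$-MMS if $c_i(X_i)\leq\alpha\cdot\MMS_i$ for all $i$, and MMS if this holds with $\alpha=1$.
\end{definition}

\begin{definition}[Ex-ante proportionality]
The proportional share of agent $i$ is $p_i=c_i(M)/n$. A lottery over allocations is $\alpha$-proportional if $\mathbb E[c_i(X_i)]\leq\alpha p_i$ for all $i$, and proportional if this holds with $\alpha=1$.
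\end{definition}

An EF agent pays at most $p_i$. For weights $\mu\in\mathbb R_{\geq0}^n$, define
\[
\Phi_\alpha(\bX)=\sum_{i\in N}\mu_i\bigl(c_i(X_i)-\alpha p_i\bigr).
\]
We call the $i$-th term the \emph{contribution} of agent $i$.

\begin{lemma}\label{lem:dual}
Let $\mathcal X$ be a set of allocations. Suppose that for every $\mu\geq0$ some $\bX\in\mathcal X$ has $\Phi_\alpha(\bX)\leq0$. Then there is an $\alpha$-proportional lottery over $\mathcal X$. If the data are rational and such an $\bX$ can be found in polynomial time, then so can the lottery.
\end{lemma}
\begin{proof}
Apply the minimax theorem to the finite game with payoff $c_i(X_i)-\alpha p_i$, in which one player chooses $i$ and the other chooses $\bX$. This proves the first claim.

For the second, consider the system in $\mu$ given by $\mu\geq0$ and $\Phi_\alpha(\bX)\geq1$ for all $\bX\in\mathcal X$. For every $\mu$ we can find a violated inequality in polynomial time. The ellipsoid method~\cite{GLS} therefore finds an infeasible subsystem of polynomial size. By scaling $\mu$, the allocations in this subsystem also satisfy the hypothesis. A linear program of polynomial size then gives the lottery.
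\end{proof}

Once $\mu$ is fixed, we number the agents so that $\mu_1\geq\dots\geq\mu_n$. Bundles are handed to a group $S$ \emph{in order} if agents of smaller index receive bundles of weakly smaller load. In that case Chebyshev's sum inequality gives
\begin{equation}\label{eq:order}
\sum_{i\in S}\mu_i\,c(X_i)\leq\Bigl(\frac1{|S|}\sum_{i\in S}c(X_i)\Bigr)\sum_{i\in S}\mu_i,
\end{equation}
and the same holds for every nonempty subgroup of $S$.

\section{A Family of EFX and MMS Allocations}\label{sec:family}

In this section we construct the allocations from which both lotteries are drawn.

\subsection{Robust Partitions}

For a partition $\bB$ of a set of items with $c(e)>0$, let $\beta(\bB)$ be its smallest load, and let
\[
\psi_\delta(\bB)=\min_{B\in\bB}c\bigl(\{e\in B:c(e)\geq\delta\}\bigr).
\]
This quantity is nonincreasing in $\delta$, and $\psi_0(\bB)=\beta(\bB)$.

\begin{definition}[Robustness]
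A bundle $A\in\bB$ is robust if $\hat c(A)\leq\psi_{c(A)-\beta(\bB)}(\bB)$. The partition is robust if all its bundles are.
\end{definition}

In particular, a robust bundle has $\hat c(A)\leq\beta(\bB)$.

\begin{lemma}\label{lem:exchange}
Suppose $\bB$ is not robust. Let $\beta=\beta(\bB)$, and let $\Lambda$ be the largest load of a non-robust bundle. In polynomial time we can redistribute the items of one non-robust bundle of load $\Lambda$ and at most two bundles of smaller load, so that their new loads lie in $[\beta,\Lambda)$ and $\psi_\delta$ does not decrease for any $\delta\geq\Lambda-\beta$.
\end{lemma}
\begin{proof}
A bundle of load $\beta$ is robust, so $\Lambda>\beta$. Call an item \emph{small} if it costs less than $\Lambda-\beta$. Moving small items does not affect $\psi_\delta$ for $\delta\geq\Lambda-\beta$.

Suppose a bundle of load at least $\Lambda$ contains a small item. Its value of $\hat c$ exceeds $\beta$, so it is not robust and has load exactly $\Lambda$. Move the small item to a cheapest bundle. Both new loads lie in $(\beta,\Lambda)$, as required.

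Otherwise, let $A$ be a non-robust bundle of load $\Lambda$, and let $e$ be its cheapest item. There is a bundle $B$ whose non-small items cost less than $\Lambda-c(e)$ in total. Then $c(B)<\Lambda$, since bundles of load at least $\Lambda$ have no small items. Move $e$ from $A$ to $B$. This does not decrease $\psi_\delta$ for $\delta\geq\Lambda-\beta$. Indeed, the move matters only if $c(e)\geq\delta$. In that case all items of $A-e$ cost at least $\delta$, and $c(A-e)>\psi_{\Lambda-\beta}(\bB)\geq\psi_\delta(\bB)$.

If $c(B)+c(e)<\Lambda$, then $c(A-e)>c(B)\geq\beta$ and we are done. Otherwise remove small items from $B+e$, one at a time, until its load is below $\Lambda$. Let $f$ be the last item removed. The remaining load is at least $\Lambda-c(f)>\beta$. Add the removed items other than $f$ to $A-e$, obtaining $A'$. By the stopping rule,
\[
c(A')\leq c(B)<c(A')+c(f).
\]
Some bundle now has load at most $\beta$: this is $A'$ if $c(B)=\beta$, and an untouched bundle otherwise. Put $f$ in a cheapest bundle, whose load stays below $\Lambda$. Only $A'$ could have had load less than $\beta$. In that case it receives $f$, and its load becomes greater than $c(B)\geq\beta$.
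\end{proof}

An exchange does not decrease the smallest load, so robust bundles of load at least $\Lambda$ remain robust. Under repeated exchanges, $\Lambda$ therefore never increases, and it keeps the same value for at most $n$ exchanges. There are finitely many possible loads. Hence every partition can be made robust without increasing its largest load.

\subsection{Description of the Algorithm}

\paragraph{Phase 1: Partition $M^+$.}
Take a partition of $M^+$ into $n$ bundles that minimizes the largest load, and make it robust. Call the result $\bB$. Let $\beta_0$ and $\tau$ be its smallest and largest loads. All agents agree on $M^+$, so $\tau\leq\MMS_i$ for every $i$.

\paragraph{Phase 2: Choose the holders of the heavy bundles.}
This phase maintains a \emph{state}, which consists of the following.
\begin{itemize}
\item A \emph{level} $y$ and a proper subfamily $\cH$ of $\bB$. The bundles in $\cH$ are \emph{heavy} and have load at least $y$. We write $c(\cH)$ for their total load. The other bundles are \emph{light}.
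\item A partition of $N$ into \emph{retired} agents $G$, \emph{candidates} $K$ and \emph{protected} agents $W\neq\emptyset$.
\item A placement in the light bundles of those items of $M^0$ that are free only for retired agents. These items form $|G|$ possibly empty \emph{lots}, each placed in a single bundle. Every light bundle, including its lots, has load at most $y$.
\end{itemize}
No item in a heavy or light bundle is free for an agent outside $G$. For $k\notin G$, let $E_k$ be the set of items that are free for $k$ and for no other agent outside $G$. These sets are disjoint and unplaced. The \emph{height} of $k$ is
\[
\hgt(k)=c(E_k)+\min\{c(B):B\text{ is light}\}.
\]
We change the state by four operations.
\begin{itemize}
\item \emph{Retire} a candidate $k$ with $\hgt(k)\leq y$: add $E_k$ as a lot to a cheapest light bundle, and move $k$ to $G$.
\item \emph{Release} a heavy bundle of load exactly $y$: declare it light.
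\item Raise $y$, but not above the load of any heavy bundle.
\item Move an agent between $W$ and $K$.
\end{itemize}
No operation decreases the height of an agent who remains outside $G$. A state is \emph{terminal} if $|G|=|\cH|$ and every candidate has height at least $y$. Sections~\ref{sec:three} and~\ref{sec:two} give two ways of reaching a terminal state.

\paragraph{Phase 3: Complete the allocation.}
A terminal state has $|K|+|W|$ light bundles. Fix a moving order on $W$, and let $j$ be the \emph{last mover}.
\begin{enumerate}
\item Hand the heavy bundles to $G$ in order. Give the $|K|$ cheapest light bundles to the candidates. Give each unplaced item that is free for no protected agent to a candidate for whom it is free. In particular, candidate $k$ receives $E_k$.
\item Rebalance the other $|W|$ light bundles. Consider their items once each, in nonincreasing order of cost. Move $e$ from its bundle $B$ to a cheapest of these bundles if $c(B-e)$ exceeds the load of that bundle.
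\item The protected agents move in turn. Each chooses, among these $|W|$ bundles, one that is cheapest for her, and adds her unplaced free items to it. Items free for $j$ are reserved for the move of $j$. Each chosen bundle goes to the last agent who chose it, called its \emph{keeper}. The unchosen bundles are handed to the other protected agents in order.
\end{enumerate}
Step~2 is the largest-job-first best-response rule from load balancing~\cite{EKM}. Step~3 is the procedure of Lin, Wu and Zhou~\cite{LWZ}, with the reservation for $j$ added. The factor $2$ in the next lemma is also their argument.

\subsection{Fairness and Efficiency Guarantees}

\begin{lemma}\label{lem:pick}
Step~2 neither raises the largest load nor lowers the smallest, and it moves only items of cost less than $y-\beta_0$. In terms of the loads after Step~2, the following hold.
\begin{itemize}
\item Within $W$, every keeper is EF and every other agent is EFX.
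\item If the $i$-th mover is a keeper, she pays at most the $i$-th smallest load.
\item The agents in $W$ together pay at most twice the total load of their bundles.
\end{itemize}
\end{lemma}
\begin{proof}
A move in Step~2 leaves both affected loads between their old values. All loads lie in $[\beta_0,y]$, so the moved item costs less than $y-\beta_0$. Once $e$ has been considered, its bundle $B$ has $c(B-e)$ at most the smallest load. This remains true, because $B$ later receives an item only when it is cheapest, and that item costs at most $c(e)$. So every bundle ends with $\hat c(B)$ at most the smallest load. Step~3 only adds items, and hence the holders of unchosen bundles are EFX within $W$.

A keeper chose her cheapest bundle and added only free items. Afterwards only other bundles grew, so she is EF within $W$. Before the $i$-th move, one of the $i$ cheapest bundles is still unchosen. This gives the second claim.

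There are as many moves as bundles. So the unchosen bundles are at least as numerous as the bundles chosen more than once. The keeper of a bundle chosen more than once pays at most the load of any unchosen bundle. Every other agent pays the load of her own bundle. Summing gives the third claim.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $\bX$ be obtained from a terminal state with last mover $j$.
\begin{enumerate}
\item[(a)] $\bX$ is EFX, and every agent pays at most $\tau$.
\item[(b)] Every agent outside $G$ pays at most $y$. Agent $j$ and all candidates are EF, and no candidate pays more than $j$.
\item[(c)] $c(\cH)+|K|y+\sum_{i\in W}c_i(X_i)\leq np_j$.
\item[(d)] $\SC(\bX)\leq\min\bigl\{2\OPT-c(\cH)+2|G|y,\ \ \OPT+\max\{|G|,|W|\}\,y,\ \ np_j\bigr\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A candidate pays the load of her light bundle. With Lemma~\ref{lem:pick}, this shows that every agent outside $G$ pays at most the largest light load, which is at most $y$. That load is also at most $\tau$: either $G=\emptyset$ and no lot was added, or $\cH\neq\emptyset$ and $y\leq\tau$. Retired agents hold bundles of $\bB$, so they pay at most $\tau$ as well.

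To an agent $i\notin G$, each heavy bundle costs at least $y$, and the bundle of a candidate $k\neq i$ costs at least $\hgt(k)\geq y$. So $i$ envies nobody in $G\cup K$. Thus protected agents are EFX, and the keeper $j$ is EF. A candidate pays at most the smallest load in Step~2. Hence she envies no protected agent and pays no more than $j$.

Now let a retired agent hold $A\in\cH$, and put $\delta=c(A)-\beta_0\geq y-\beta_0$. Step~2 moves no item of cost at least $\delta$. So each final bundle contains all the items of cost at least $\delta$ of some bundle of the original partition $\bB$. These items belong to $M^+$, and they cost her at least $\psi_\delta(\bB)\geq\hat c(A)$. This proves (a) and (b).

Agent $j$ holds every item that is free for her. Therefore
\[
np_j=c_j(X_j)+\sum_{i\neq j}c(X_i).
\]
This gives (c) and the third bound in (d).

Each lot costs at most $y$, so the light loads total at most $\OPT-c(\cH)+|G|y$. The agents outside $G$ pay at most twice this amount, which gives the first bound.

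For the second bound, let $r=\max\{|G|,|W|\}$ and $v=(|K|+|W|-r)^+$. The $v$ cheapest light bundles go to candidates. At least $v$ light bundles received no lot, so these candidates together pay at most $\OPT-c(\cH)$. At most $r$ other agents lie outside $G$, and each pays at most $y$.
\end{proof}

By part (a), every allocation produced by Phase~3 is EFX and MMS.

\section{Proportional Lotteries}\label{sec:three}

\begin{theorem}\label{thm:three}
Every restricted instance has a proportional lottery whose outcomes are all EFX and MMS and have social cost at most $3\cdot\OPT$.
\end{theorem}

In a terminal state, $|G|y\leq c(\cH)\leq\OPT$. So Lemma~\ref{lem:complete}(d) always gives $\SC(\bX)\leq3\OPT$. By Lemma~\ref{lem:dual}, it remains to reach, for given weights, a terminal state whose allocation has $\Phi_1(\bX)\leq0$.

\subsection{Description of the Algorithm}

Start with $W=N$ and $y=\min_i p_i$, and let the heavy bundles be those of load greater than $y$. Since $y\geq\OPT/n\geq\beta_0$, some bundle is light. In each state, write
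\[
x=\sum_{B\in\cH}\bigl(c(B)-y\bigr),
\qquad
\omega_i=\mu_i\bigl(x+(n-1)(y-p_i)^+\bigr).
\]
While $|G|<|\cH|$, apply the first applicable rule.
\begin{enumerate}
\item Retire a candidate of height at most $y$.
\item Release a heavy bundle of load $y$.
\item If at least two protected agents have $p_i\leq y$, move an agent who minimizes $\omega_i$ over all of $W$ to $K$.
\item Raise $y$ to the least value at which one of Rules 1--3 applies.
\end{enumerate}
Then run Phase~3, with a protected agent of smallest share as the last mover.

Rules 1 and 2 reduce $|\cH|-|G|$ by one, Rule~3 reduces $|W|$, and Rule~4 is never applied twice in a row. So the loop stops after $O(n)$ iterations with $|G|=|\cH|$.

Rule~4 never raises $y$ above the height of a candidate. When Rule~3 is applied, all existing candidates have height greater than $y$. If the new candidate has height at most $y$, she is therefore retired in the next iteration. Hence the final state is terminal.

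\subsection{Fairness Guarantee}

In each state, let $j$ be a protected agent of smallest share, and define
\[
d=x+(n-1)(y-p_j),\qquad
\Theta=d\cdot\min_{i\in W}\mu_i,\qquad
\gamma_g=\mu_g\sum_{B\in\cH}\bigl(c(B)-\min\{y,p_g\}\bigr).
\]
We will use $\gamma_g$ to bound the contribution of the retired agents, and show that the protected agents contribute at most $-\Theta$.

\begin{lemma}\label{lem:invariant}
Throughout the algorithm, $p_j\leq y\leq p_i$ for all $i\in W-j$, and $\gamma_g\leq\Theta$ for all $g\in G\cup K$.
\end{lemma}
\begin{proof}
Both claims hold initially. The first is preserved because Rule~3 leaves a protected agent of share at most $y$, and Rule~4 does not pass the second smallest protected share.

For the second claim, Rule~1 changes none of the quantities. Rule~2 leaves $x$ and $\Theta$ unchanged and removes a nonnegative term from each $\gamma_g$. During Rule~4, no $\gamma_g$ increases, while $d$ grows at rate $n-1-|\cH|\geq0$.

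Suppose Rule~3 moves agent $k$, and let $\Theta'$ be the new value of $\Theta$. Since $|\cH|\leq n-1$, we have $\gamma_k\leq\omega_k$. So it suffices to show that $\Theta'\geq\max\{\Theta,\omega_k\}$.

If $p_k\geq y$, the smallest protected share does not change. Then $d$ is unchanged and $\Theta'\geq\Theta$. Moreover, $\omega_k\leq\omega_i\leq\mu_i d$ for every $i\in W-k$, so $\omega_k\leq\Theta'$.

If $p_k<y$, then $k=j$ and the new smallest protected share is $y$. Hence
\[
\Theta'=\min_{i\in W-k}\mu_i x=\min_{i\in W-k}\omega_i\geq\omega_k=\mu_k d\geq\Theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Consider the contributions to $\Phi_1(\bX)$. Candidates are EF, so they contribute at most $0$. If $G\neq\emptyset$, then by \eqref{eq:order} and Lemma~\ref{lem:invariant} the retired agents contribute at most
\[
\frac1{|G|}\sum_{g\in G}\mu_g\sum_{B\in\cH}\bigl(c(B)-p_g\bigr)\leq\frac1{|G|}\sum_{g\in G}\gamma_g\leq\Theta.
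\]
The bound $\Theta$ also holds if $G=\emptyset$, since $\Theta\geq0$.

Every protected agent pays at most her share, because $j$ is EF and each other $i\in W$ pays at most $y\leq p_i$. Using Lemma~\ref{lem:complete}(c) and $c(\cH)=x+|G|y$, we get
\[
\sum_{i\in W}\bigl(p_i-c_i(X_i)\bigr)\geq p_j+(|W|-1)y-\bigl(np_j-x-|G|y-|K|y\bigr)=d.
\]
So the protected agents contribute at most $-\Theta$, and $\Phi_1(\bX)\leq0$.
\end{proof}

\section{Lotteries with the Optimal Efficiency Guarantee}\label{sec:two}

\begin{theorem}\label{thm:two}
Every restricted instance has a $4/3$-proportional lottery whose outcomes are all EFX and MMS and have social cost at most $2\cdot\OPT$.
\end{theorem}

Fix the weights and write $\Phi=\Phi_{4/3}$. Call an allocation \emph{good} if it is produced by Phase~3, has social cost at most $2\OPT$, and has $\Phi\leq0$. By Lemma~\ref{lem:dual}, it suffices to find a good allocation.

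Let $a$ be an agent of smallest share. If $p_a=0$, giving all items to $a$ proves the theorem. Otherwise scale the costs so that $p_a=1$. We use two facts throughout. Every agent $i$ contributes at most $\mu_i(c_i(X_i)-4/3)$. If she is EF or pays at most $1$, she contributes at most $-\mu_i/3$.

The state with $W=N$, $\cH=\emptyset$ and $y=\tau$ is terminal. Let $\bY$ and $\bY'$ be its allocations for the moving orders $1,\dots,n$ and $n,\dots,1$, respectively. Both have social cost at most $2\OPT$. Since $\bB$ is robust, Step~2 moves nothing. So in both allocations, each agent is EF or holds an unchosen bundle of $\bB$. Agent $1$ is EF in $\bY'$.

Call a bundle of $\bB$ \emph{large} if its load exceeds $1$. Let $h$ be the number of large bundles and $L$ their total load. If $h=0$, then $\bY$ is good. So assume $h\geq1$. Since $\OPT\leq np_a=n$, we have $\beta_0\leq1$ and $h<n$.

\subsection{Description of the Algorithm}

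We control the social cost by limiting the number of protected agents. Let
\[
w=\begin{cases}
n&\text{if }L\geq2h\text{ or }n\leq2\OPT,\\
\lfloor\OPT\rfloor&\text{otherwise.}
\end{cases}
\]

\paragraph{Stage 1: Raise the level.}
Start with $W=[w]$, $K=N\setminus W$ and $y=\beta_0$. All bundles except one cheapest bundle are heavy. While $|G|<|\cH|$, apply the first applicable rule.
\begin{enumerate}
\item If $a\in K$, $\hgt(a)\leq y$ and $|G|=|\cH|-1$, retire $a$.
\item Retire a candidate other than $a$ of height at most $y$.
\item Release a heavy bundle of load $y$.
\item If $y<1$, raise $y$ until it equals $1$ or one of Rules 1--3 applies.
\end{enumerate}
If the loop ends with $|G|=|\cH|$, run Phase~3 with any moving order. If instead no rule applies, go to Stage~2.

\paragraph{Stage 2: Shrink the protected set.}
Now $y=1$, the heavy bundles are exactly the large ones, and every candidate other than $a$ has height greater than $1$. Agent $a$ is not retired; put her in $W$ if she is not there. While $|G|<h$, move the agent of largest index in $W-a$ to $K$, and retire her if her height is at most $1$. Then run Phase~3 with last mover $a$.

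\medskip
In either case, call the resulting allocation $\bX$.

\begin{lemma}\label{lem:cost}
The algorithm reaches a terminal state, and $\SC(\bX)\leq2\OPT$.
\end{lemma}
\begin{proof}
Stage~1 takes $O(n)$ iterations, during which candidates other than $a$ have height at least $y$. If it ends with $|G|=|\cH|$ and $a\in K$, then Rule~1 did not apply in its last iteration, so $\hgt(a)>y$. The state is therefore terminal.

For Stage~2, we only need to show that $W\neq\{a\}$ as long as $|G|<h$. Otherwise there are $n-1-|G|\geq n-h$ candidates, all of height greater than $1$. Pair each of the $n-h$ light bundles with the set $E_k$ of a different candidate. Each pair costs agent $a$ more than $1$. Then $n=c_a(M)\geq L+n-h>n$, a contradiction.

For the social cost we use Lemma~\ref{lem:complete}(d). In the second case of the definition of $w$, we end with $|W|\leq w\leq\OPT$, because Stage~2, if reached, removes at least one agent from $W$. Since $y\leq1$ and $|G|y\leq\OPT$, the second bound gives $2\OPT$. In the first case, Stage~1 has no candidates and cannot release a large bundle, so Stage~2 is reached. The first bound is then $2\OPT-L+2h$ and the third is $n$. One of these is at most $2\OPT$.
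\end{proof}

\subsection{Fairness Guarantee}

We show that $\Phi(\bX)>0$ is possible only in a few narrow situations, and that another allocation is good in each of them.

\begin{lemma}\label{lem:stageone}
If the algorithm ends in Stage~1, then $\bX$ or $\bY$ is good.
\end{lemma}
\begin{proof}
Here $w=\lfloor\OPT\rfloor$, $L<2h$ and $n>2\OPT$. Let $t=\mu_{w+1}$. In $\bX$, the large bundles are held by retired agents, whose weights are at most $t$. Everyone else pays at most $1$. By \eqref{eq:order},
\[
\Phi(\bX)\leq t\Bigl(L-\frac{4h}3\Bigr)^+-\frac13\sum_{i\leq w}\mu_i.
\]
Suppose $\Phi(\bX)>0$. Then $t>0$ and $wt\leq\sum_{i\leq w}\mu_i<t(3L-4h)$. From $L<2h$ we get $w<2h$, and from $L<w+1$ we get $w>2h-3/2$. So $w=2h-1$.

Put $\eta=2h-L$. Then $3L-4h=w+1-3\eta$. It follows that $0<\eta<1/3$ and
\begin{equation}\label{eq:prefix}
\sum_{i\leq u}\mu_i<t(u+1-3\eta)\qquad\text{for all }u\leq w.
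\end{equation}
As $\OPT<2h$, every bundle that is not large has load less than $\eta$. There are at least $2h$ such bundles, because $n\geq4h-1\geq3h$.

Now consider $\bY$, and let $u$ be the number of unchosen large bundles. Only their holders can contribute a positive amount, so assume $1\leq u\leq h$. These bundles have total load at most $L-(h-u)\leq h+u$. By \eqref{eq:order} and \eqref{eq:prefix}, their holders contribute at most $t(h/u-1/3)(u+1-3\eta)$.

By Lemma~\ref{lem:pick}, every other agent in $[2h]$ pays less than $\eta$. There are at least $2h-u$ of them, each of weight at least $t$. Since $h/u-1/3\geq2/3$,
\begin{align*}
\frac{\Phi(\bY)}t
&\leq\Bigl(\frac hu-\frac13\Bigr)(u+1)-2\eta-\Bigl(\frac43-\eta\Bigr)(2h-u)\\
&=\Bigl(\frac hu+u-\frac13-\frac{5h}3\Bigr)+\eta(2h-u-2).
\end{align*}
The first term is at most $-2(h-1)/3$, because $h/u+u\leq h+1$. The second is at most $2(h-1)/3$. So $\bY$ is good.
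\end{proof}

For Stage~2, let $b\geq\ell$ be the two largest loads of $\bB$. We refer to a bundle of load $b$ as the \emph{top} bundle.

\begin{lemma}\label{lem:stagetwo}
Suppose the algorithm ends in Stage~2 and neither $\bX$ nor $\bY'$ is good. Then
\[
n\geq3,\qquad b>5/3,\qquad b+\ell\leq3,\qquad \mu_3<\mu_2/4.
\]
Moreover, in $\bX$ agent $1$ pays at most $\max\{1,\ell\}$, agent $2$ pays $b$, and all others pay at most $1$.
\end{lemma}
\begin{proof}
Let $W'=W-a$, $T=G\cup W'$ and $z=c_a(X_a)\leq1$. By Lemma~\ref{lem:complete}(b) and (c), every agent outside $T$ pays at most $z$, and
\begin{equation}\label{eq:total}
L+\sum_{i\in W'}c_i(X_i)+z\leq|T|+1.
\end{equation}
Let $g$ be the last agent retired. She has the smallest index in $G$. The agents of index less than $g$ are those of $W'$ and possibly $a$.

Since $\Phi(\bX)>0$, inequality \eqref{eq:order} forces $L>4h/3$, and $G$ contributes at most $\mu_g(L-4h/3)$. Each $i\in W'$ contributes at most $\mu_g(c_i(X_i)-4/3)$. By \eqref{eq:total}, the set $T$ contributes at most $\mu_g(1-z-|T|/3)$. Hence $|T|\leq2$. If $a<g$, then $a$ contributes at most $\mu_g(z-4/3)$, which would give $\Phi(\bX)\leq0$. So $W'=[g-1]$, and in particular $1\in T$.

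Suppose $T=\{1\}$. Then $h=1$ and $b\leq2-z$, so
\[
0<\Phi(\bX)\leq\mu_1(2/3-z)-\mu_2(4/3-z).
\]
This gives $\mu_1>2\mu_2$. But then $\Phi(\bY')\leq-\mu_1/3+2\mu_2/3\leq0$, a contradiction.

So $T=\{1,i\}$ for some $i\geq2$, and $n\geq3$ because $a\notin T$. If $h=2$, then $G=T$, agent $1$ pays $\ell$ and agent $i$ pays $b$. If $h=1$, then $G=\{i\}$ and $W=\{1,a\}$. In this case agent $1$ pays at most $1$, and $c_1(X_1)+z\geq\ell$ because $W$ receives the two most costly light bundles. In both cases \eqref{eq:total} gives
\[
b+\ell\leq b+c_1(X_1)+z\leq3.
\]

If $b\leq5/3$, then $\sum_{B\in\bB}(c(B)-4/3)^+\leq1/3$, and so $\Phi(\bY')\leq-\mu_1/3+\mu_2/3\leq0$. Hence $b>5/3$ and $c_1(X_1)<4/3$. Agents $1$ and $i$ therefore contribute at most $\mu_2(1/3-z)$ to $\Phi(\bX)$. Every $k\notin T$ contributes at most $-\mu_k(4/3-z)$. So $\Phi(\bX)>0$ implies $\mu_k<\mu_2/4$ for every $k\notin T$. This forces $i=2$ and $\mu_3<\mu_2/4$.
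\end{proof}

\begin{lemma}\label{lem:last}
In the situation of Lemma~\ref{lem:stagetwo}, a good allocation can still be found.
\end{lemma}
\begin{proof}
Let $s=(b+\ell)/2$. We have $\ell<4/3$, $\ell<s<b$ and $s\leq3/2$. Run Stage~1 again from the beginning, with three changes. Start from $W=\{1,2\}$. Omit Rule~1 and allow Rule~2 for every candidate. In Rule~4, replace the limit $1$ by $s$. All candidates then have height at least $y$ throughout.

\medskip\noindent\emph{Case 1: the run ends with $|G|=|\cH|$.}
The state is terminal, and the top bundle is heavy. Let $\bZ$ be its allocation with last mover $1$. Since $|W|y\leq b+\ell\leq\OPT$, we have $\SC(\bZ)\leq2\OPT$.

The last iteration produced a light bundle of load exactly $y$. Pair $|K|$ of the other light bundles with the sets $E_k$ of the candidates. Counting that bundle, these pairs and the heavy bundles shows that $M$ costs each of agents $1$ and $2$ at least $b+(n-2)y$. So $p=\min\{p_1,p_2\}$ satisfies
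\[
p\geq\frac{(b+y)+(n-3)y}n\geq\min\Bigl\{y,\frac{b+y}3\Bigr\}.
\]
In $\bZ$, agent $1$ is EF and agent $2$ pays at most $y$. Together they contribute at most $-\mu_2(5p/3-y)$. The holder of the top bundle contributes at most $\mu_2(b-4/3)/4$. Everyone else is EF or pays at most $\ell<4/3$.

It remains to check that $5p/3-y\geq(b-4/3)/4$. If $p\geq y$, the left side is at least $2/3$, while the right side is at most $5/12$. Otherwise $p\geq(b+y)/3$, and
\[
\frac{5p}3-y\geq\frac{5b-4y}9\geq\frac{5b-6}9\geq\frac{b-4/3}4,
\]
where the last step uses $b\geq12/11$. So $\bZ$ is good.

\medskip\noindent\emph{Case 2: the run stops at $y=s$ with $|G|<|\cH|$.}
Only the top bundle is heavy, so $G=\emptyset$. All agents $k\geq3$ have height greater than $s$. Pair their sets $E_k$ with the $n-2$ cheapest bundles. This gives
\[
p_1,p_2\geq\frac{b+\ell+(n-2)s}n=s.
\]
Let $r=\max\{1,s\}$. Then $p_1,p_2\geq r$, $c_1(X_1)\leq r$ and $b\leq2r-\ell$. Hence $0<\Phi(\bX)\leq-\mu_1r/3+2\mu_2r/3$, so $\mu_1<2\mu_2$.

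Consider $\bY$. By Lemma~\ref{lem:pick} and $n\geq3$, each of agents $1$ and $2$ either holds the top bundle unchosen or pays at most $\ell$. Any other agent contributes at most $0$ unless she holds the top bundle unchosen. If agent $1$ or $2$ holds it unchosen, then
\[
\Phi(\bY)\leq2\mu_2(2r/3-\ell)^+-\mu_2(4r/3-\ell)\leq0.
\]
Otherwise, since $\ell\leq r$ and $r\geq1$,
\[
\Phi(\bY)\leq\mu_3(b-4/3)-2\mu_2(4r/3-\ell)\leq\mu_2\Bigl(\frac5{12}-\frac23\Bigr)\leq0.
\]
So $\bY$ is good.
\end{proof}

Lemmas~\ref{lem:cost}--\ref{lem:last} provide a good allocation for all weights. This proves Theorem~\ref{thm:two}.

\section{Polynomial-Time Algorithms}

Minimizing the largest load in Phase~1 is NP-hard. An approximation there affects only the MMS guarantee.

\begin{theorem}\label{thm:poly}
Fix $\epsilon>0$. For restricted instances with rational costs, the lotteries of Theorems~\ref{thm:three} and~\ref{thm:two} can be computed in polynomial time, with MMS replaced by $(1+\epsilon)$-MMS.
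\end{theorem}
\begin{proof}
Let $\tau^*\leq\min_i\MMS_i$ be the optimal largest load for $M^+$. The constructions of Sections~\ref{sec:three} and~\ref{sec:two} work for any robust partition of $M^+$, and they take polynomial time. By Lemmas~\ref{lem:dual} and~\ref{lem:complete}(a), it suffices to compute a robust partition with largest load at most $(1+\epsilon)\tau^*$. We may assume $M^+\neq\emptyset$.

Let $\lambda=\max\{\OPT/n,\max_{e\in M^+}c(e)\}$. Greedy scheduling shows that $\lambda\leq\tau^*\leq2\lambda$. First consider the items of $M^+$ that cost more than $\epsilon\lambda$. The makespan approximation scheme of Hochbaum and Shmoys~\cite{HS} partitions them in polynomial time into $n$ bundles of load at most $(1+\epsilon)\tau^*$. Such a bundle holds at most $2(1+\epsilon)/\epsilon$ items, so only polynomially many loads are possible. Polynomially many exchanges of Lemma~\ref{lem:exchange} therefore make this partition robust.

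Add the remaining items of $M^+$ in nonincreasing order of cost, each to a cheapest bundle. A bundle that receives an item has load at most $\OPT/n+\epsilon\lambda\leq(1+\epsilon)\tau^*$.

A bundle that receives no item stays robust, since neither $\beta$ nor any $\psi_\delta$ decreases. If a bundle $A$ does receive items, let $e$ be the last one. Just before $e$ was placed, every bundle had load at least $c(A-e)=\hat c(A)$ and contained only items of cost at least $c(e)$. In the final partition, we thus have $c(A)-\beta\leq c(e)$ and $\psi_{c(A)-\beta}\geq\psi_{c(e)}\geq\hat c(A)$. So $A$ is robust.
\end{proof}

\section{Optimality of the Guarantees}

\begin{theorem}\label{thm:lower}
Let $2\leq\rho<3$ and $1\leq\alpha<\frac4{(\rho-1)(5-\rho)}$. There is a restricted instance with no $\alpha$-proportional lottery over EFX allocations of social cost at most $\rho\cdot\OPT$.
\end{theorem}

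The threshold equals $4/3$ at $\rho=2$, so Theorem~\ref{thm:two} is tight. It exceeds $1$ for every $\rho\in[2,3)$, so Theorem~\ref{thm:three} is tight.

\begin{proof}
Use Table~\ref{tab:hard} with $q=(\rho-1)/2$. Here $\OPT=1$, and every share is at most $q+n\epsilon+1/n$.

Consider an EFX allocation. There are $n+1$ items, so some agent $k$ holds at least two. Only one item is free for her, so she still pays a positive amount after her cheapest item is removed. Hence no other bundle is empty or equal to $\{e_k\}$. It follows that $X_k=\{e_k,f\}$ for some item $f$, and that all other bundles are singletons. Removing $e_k$ shows that $f$ is the cheapest item other than $e_k$. So $f=e_1$ if $k\neq1$, and $f=e_2$ if $k=1$. In both cases agent $1$ pays more than $q$.

Suppose $e_0$ goes to an agent $g\geq3$. Then $g\neq k$, and $e_g$ is held by an agent other than $g$ and $k$. That agent and $k$ each pay more than $q$. So the social cost exceeds $1+2q=\rho$.

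A lottery as in the statement must therefore give $e_0$ to agent $1$ with some probability $\pi$, and to agent $2$ otherwise. Then
\[
\mathbb E[c_1(X_1)]+(1-q)\,\mathbb E[c_2(X_2)]\geq\pi+(1-\pi)q+(1-q)(1-\pi)=1.
\]
Thus $\alpha(2-q)(q+n\epsilon+1/n)\geq1$. Take $\epsilon=1/n^2$ and let $n$ grow. The left side tends to $\alpha q(2-q)=\alpha(\rho-1)(5-\rho)/4<1$, a contradiction.
\end{proof}

\section{Conclusion and Open Problems}

For restricted additive chores, lotteries over EFX and MMS allocations achieve $4/3$-proportionality with social cost at most $2\OPT$, and exact proportionality with social cost at most $3\OPT$. Both results are tight. We have not determined the best proportionality factor for social cost ratios strictly between $2$ and $3$, where Theorem~\ref{thm:lower} gives a lower bound. We also leave open whether a proportional lottery over EFX allocations can always have \emph{expected} social cost at most $2\OPT$. A third question is whether ex-ante envy-freeness is compatible with ex-post EFX on all restricted instances.

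\appendix
\section{Priorities and Approximate Ex-Ante Envy-Freeness}\label{app:priority}

Robust partitions also give EFX allocations that respect priorities, in the spirit of Bu et al.~\cite{BLP}. The factor $2$ below comes from the usual symmetry argument for random serial dictatorship. We claim no bound on social cost here.

\begin{theorem}
For every restricted instance and every order of the agents, there is an EFX and MMS allocation in which no agent envies an earlier one. These allocations can be chosen so that, for a uniformly random order, the lottery is proportional and $\mathbb E[c_i(X_i)]\leq2\,\mathbb E[c_i(X_j)]$ for all $i,j$.
\end{theorem}
\begin{proof}
Serve the agents in the given order, breaking all ties without reference to the order of the unserved agents. The \emph{pool} consists of the unallocated items that are free for no unserved agent. Maintain a robust partition of the pool with one bundle per unserved agent, starting with $\bB$. Let $\beta$ and $U$ be its current smallest and largest loads. For the next agent $k$, let $E$ be the set of unallocated items free for $k$ and for no other unserved agent.
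\begin{itemize}
\item If $\beta+c(E)\geq U$, give $k$ a cheapest bundle and all her unallocated free items.
\item Otherwise give $k$ a most costly bundle, add $E$ to a cheapest bundle, and restore robustness by Lemma~\ref{lem:exchange}.
\end{itemize}
The last agent is in the first case, so all items are allocated. During the process, $\beta$ never decreases and $U$ never increases. Agent $k$ and all later agents pay at most $U\leq\tau$, while $X_k$ costs every later agent at least $U$. So the allocation is MMS, and nobody envies an earlier agent.

In the first case, $k$ pays $\beta$, and every later bundle costs her at least $\beta$. In the second case, let $\delta=U-\beta$. Every item that enters the pool from now on costs less than $\delta$, and $\psi_\delta$ never decreases. So every later bundle contains items that are not free for $k$ and cost at least $\hat c(X_k)$ in total. Hence the allocation is EFX.

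Now let the order be uniformly random. We show by induction on $r$ that, when $r$ agents and the items $R$ remain, each remaining agent $i$ pays at most $c_i(R)/r$ in expectation. This is clear for $r=1$. For $r>1$, agent $i$ is next with probability $1/r$, and then pays at most $U$. Otherwise a bundle that costs her at least $U$ is removed. Her expected cost is therefore at most
\[
\frac Ur+\frac{r-1}r\cdot\frac{c_i(R)-U}{r-1}=\frac{c_i(R)}r.
\]

Finally, fix $i\neq j$, and condition on the history up to the moment when one of them is about to be served. Agent $i$ pays at most the current value of $U$. With probability $1/2$, agent $j$ is served first, and then $c_i(X_j)\geq U$. Taking expectations gives the last claim.
\end{proof}

\end{document}
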